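# Lower bounds on the density of states and the partition function for spin systems with delocalized or locally unfrustrated connection matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the number of low-energy states at a given distance from a given spin configuration. The connection matrix is deterministic. It may be dense or sparse, and arbitrarily frustrated, but it must be delocalized: it suffices that its powers converge entrywise to multiples of the identity, with a compactly supported limiting spectrum. The bound depends only on this spectrum. If the spectral moments are at least those of the semicircle law, the entropy and the logarithm of the partition function are asymptotically at least those of the Sherrington–Kirkpatrick model, at all energies and temperatures. For a general spectrum we find the optimal bound in an explicit high-temperature range. We also prove the Parisi bound, without spectral assumptions, for matrices with large coordination numbers and no short frustrated cycles. The low-temperature Parisi bounds use Lopatto's theorem on the support of the Parisi measure.

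## 1. Introduction

Let $\mathbf J$ be a real symmetric $N\times N$ matrix with zero diagonal. The energy of $\mathbf s\in\{\pm1\}^N$ is $E(\mathbf s)=-\frac12(\mathbf{Js},\mathbf s)$. Fix any configuration $\mathbf s_0$, and let $\Omega_n$ be the set of configurations at Hamming distance $n$ from it. The mean energy on $\Omega_n$ is $E_n=E(\mathbf s_0)\frac{(N-2n)^2-N}{N(N-1)}$. Put

$$Z_n=\sum_{\mathbf s\in\Omega_n}e^{-\beta E(\mathbf s)},\qquad Z=\sum_nZ_n,\qquad \mathcal D_n(e)=\#\{\mathbf s\in\Omega_n:\ E(\mathbf s)\le E_n-Ne\}.$$

Kryzhanovsky and Litinskii [1] proposed to calculate $Z$, for any matrix with a large coordination number, by treating the energy on $\Omega_n$ as Gaussian. The free energy depends on deviations of order $N$, which the central limit theorem does not control. We ask how many states at such energies a matrix is forced to have. The answer must be one-sided: a rank-one perturbation leaves the limiting spectrum unchanged and can make $N^{-1}\ln Z$ arbitrarily large.

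Let $\mu$ be a compactly supported probability measure that is not a point mass, and write $\mu(f)=\int f\,d\mu$. We call a sequence $\mathbf J=\mathbf J_N$ *delocalized with spectrum $\mu$* if $\operatorname{tr}\mathbf J^2=O(N)$, $\|\mathbf J\|=o(\sqrt N)$, and

$$\frac1N\sum_{i,j}\big(f(\mathbf J)_{ij}-\mu(f)\delta_{ij}\big)^4\to0\qquad\text{for all }f\in C_c(\mathbb R).\tag{1}$$

No rate is required. By polynomial approximation it suffices that $\max_{i,j}|(\mathbf J^k)_{ij}-\mu(\lambda^k)\delta_{ij}|\to0$ for every $k$. After normalization, examples include symmetric conference matrices and arbitrary signings of regular graphs whose degree and girth tend to infinity. Sherrington–Kirkpatrick (SK) matrices, and Hopfield matrices with a proportional number of patterns, are delocalized almost surely.

The spectrum enters through the function

$$e_\mu(z)=\tfrac12\sup\big\{\mu(\lambda\phi^2):\ \mu(\phi^2)=1,\ \mu(\phi)\ge\sqrt{1-z^2}\big\},\qquad 0\le z\le1.$$

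Let $S(m)$ be the entropy of one spin with mean $m$, and let $B$ be a standard Brownian motion. A *strategy* started at $m\in(-1,1)$ consists of a time $T$, a measurable function $\kappa:[0,T]\to[0,1]$, and a bounded process $g_t\ge0$, progressively measurable with respect to $B$, such that

$$\mathbb Eg_t^2=1,\qquad M_t=m+\int_0^tg\,dB\in(-1,1)\qquad(0\le t\le T).$$

Necessarily $T<1$. With $z_t=\sqrt{1-\kappa_t}\,\mathbb Eg_t$, its energy and entropy are

$$\mathcal E_\mu=\int_0^Te_\mu(z_t)\,dt,\qquad \mathcal S=S(m)-\frac12\int_0^T(1-\kappa_t)\,\mathbb E\frac{g_t^2}{1-M_t^2}\,dt.\tag{2}$$

**Theorem 1.** *Let $\mathbf J$ be delocalized with spectrum $\mu$, let $\mathbf s_0$ be arbitrary, and let $n=\lfloor N(1-m)/2\rfloor$. For every strategy started at $m$ and every $e<\mathcal E_\mu$,*

$$\liminf N^{-1}\ln\mathcal D_n(e)\ge\mathcal S.$$

*Consequently $\liminf N^{-1}(\ln Z_n+\beta E_n)\ge\mathcal S+\beta\mathcal E_\mu$ for all $\beta\ge0$.*

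Let $\mathcal P(\beta)=\lim N^{-1}\ln Z$ for the SK model with couplings of variance $1/N$. It is given by Parisi's formula [2, 3]. Put

$$P_*=\lim_{b\to\infty}\mathcal P(b)/b\approx0.763,\qquad \Sigma(e)=\inf_{b\ge0}\,[\mathcal P(b)-be].$$

**Theorem 2.** *Let $\mathbf J$ be delocalized with spectrum $\mu$. Suppose that every moment of $\mu$ is at least the corresponding moment of the semicircle law on $[-2,2]$. Then for $n=\lfloor N/2\rfloor$, all $\beta\ge0$ and all $0\le e<P_*$,*

$$\liminf N^{-1}\ln Z_n\ge\mathcal P(\beta),\qquad \liminf N^{-1}\ln\mathcal D_n(e)\ge\Sigma(e).$$

*SK matrices attain both bounds.*

For $e\le1/2$ we have $\Sigma(e)=\ln2-e^2$, which is the Gaussian law of [1]. For larger $e$ it is strictly smaller. So on this class the Gaussian law is a valid lower bound exactly up to $e=1/2$, and Parisi's entropy replaces it afterwards.

For a general spectrum, let $\lambda_+=\max\operatorname{supp}\mu$ and $\mathcal G(\omega)=\int(\omega-\lambda)^{-1}d\mu$ for $\omega>\lambda_+$. The $R$-transform is $R(\chi)=\mathcal G^{-1}(\chi)-1/\chi$, where $0<\chi<\mathcal G(\lambda_++0)$.

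**Theorem 3.** *In the setting of Theorem 1, suppose that $0<\chi_0=\beta(1-m^2)<\mathcal G(\lambda_++0)$ and that $\beta\chi R'(\chi)\le1$ on $(0,\chi_0]$. Then*

$$\liminf N^{-1}(\ln Z_n+\beta E_n)\ge S(m)+\frac12\int_0^{\chi_0}R(\chi)\,d\chi.$$

*For every $\mu$, equality holds for some delocalized sequence.*

For the semicircle law $R(\chi)=\chi$, and the right side is $S(m)+\beta^2(1-m^2)^2/4$. This is the Gaussian expression of [1] when $\mathbf s_0$ is an eigenvector.

The last result needs neither delocalization nor equivalent sites. A cycle is *frustrated* if the product of the $J_{ij}$ along it is negative. Put $r_i^2=\sum_jJ_{ij}^2$, and call row $i$ *$q$-spread* if $0<\max_jJ_{ij}^2\le r_i^2/q$.

**Theorem 4.** *For every $\varepsilon>0$ there are $q$ and $L$ with the following property. Let $\mathbf J$ have no frustrated cycle of length at most $L$, and let $\beta\ge0$. Put $b_i=\beta r_i$ for $q$-spread rows and $b_i=0$ for the others. Then*

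$$\ln Z\ge\sum_i\mathcal P(b_i)-\varepsilon\sum_i(1+\beta r_i).\tag{3}$$

*If each row has at most $\Delta$ nonzero entries, where $\Delta\ge2$ and $N\ge\Delta^L$, then (3) also holds for $Z_{\lfloor N/2\rfloor}$, with any $\mathbf s_0$.*

The function $\mathcal P$ in the second assertion cannot be increased. Indeed, for the ferromagnet on a Poisson random graph of mean degree $d$ and $\beta=b/\sqrt d$, Proposition 2.2 of [4] gives $\limsup N^{-1}\mathbb E\ln Z_{N/2}\le\mathcal P(b)+O_b(d^{-1/2})$.

Our method builds a random configuration from small martingale increments. This idea is due to Subag [5] and Montanari [6], and the control problem with $\kappa=0$ and $e_\mu(z)=z$ comes from [7]. It was applied to locally treelike regular graphs in [8]. A version for the SK matrix based on resolvents and free probability appears in [9]. Message passing is also known to behave universally on dense semirandom matrices with entries of size about $N^{-1/2}$ [10]. These works follow the output of an algorithm. Here we also bound its entropy, in the spirit of stochastic localization [11], and we assume only delocalization.

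The expression in Theorem 3 was predicted for rotation-invariant random matrices in [12] and proved for them at high temperature and zero field in [13]; see also [14] on spectral conditions. For ferromagnets on arbitrary regular graphs, the zero-temperature case of Theorem 4 was known with smaller constants in place of $P_*$, first by Alon [15] and recently with $2/\pi$ by Gaspers [16].

Theorems 1 and 3 use no spin glass theory. Theorems 2 and 4 use Lopatto's theorem [17], stated in Section 4. We do not claim that Theorem 1 is optimal outside the cases described above.

## 2. The Main Inequality

Conjugating $\mathbf J$ by a diagonal sign matrix preserves all our hypotheses, so we take $\mathbf s_0=\mathbf 1=(1,\dots,1)$. Since $S''(x)=-1/(1-x^2)$, Itô's formula turns (2) into

$$\mathcal S=\mathbb ES(M_T)+\frac12\int_0^T\kappa_t\,\mathbb E\frac{g_t^2}{1-M_t^2}\,dt.\tag{4}$$

It also shows that $g^2/(1-M^2)$ is integrable.

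Give each site a strategy, with common $m$ and $T$. Let $W$ be a Brownian motion in $\mathbb R^{2N}$. Let $v_i(t)$ be progressively measurable unit vectors, with coordinates $v_{ij}$ and Gram matrix $Q_{ij}=v_i\cdot v_j$. Each $B_i=\int v_i\cdot dW$ is a standard Brownian motion. Running the strategy of site $i$ on $B_i$ gives processes $g_i,M_i$ with the prescribed law. Given $W$, draw the spins $s_i$ independently with means $M_i(T)$. Itô's formula gives

$$-E(\mathbf M_T)=-m^2E(\mathbf 1)+\int_0^T(\mathbf{JM},d\mathbf M)+A,\qquad A=\frac12\int_0^T\sum_{i,j}J_{ij}g_ig_jQ_{ij}\,dt.\tag{5}$$

Also $\mathbb E[E(\mathbf s)\mid W]=E(\mathbf M_T)$.

**Lemma 1.** *The Shannon entropy of $\mathbf s$ satisfies*

$$H(\mathbf s)\ge\sum_i\Big[\mathbb ES(M_i(T))+\frac12\int_0^T\mathbb E\frac{v_{ii}^2\,g_i^2}{1-M_i^2}\,dt\Big].\tag{6}$$

*Proof.* Let $c_i(t)$ be bounded and progressively measurable. For each fixed $\sigma\in\{\pm1\}^N$, the variable

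$$F_\sigma=\exp\sum_i\Big[\int_0^Tc_i(\sigma_i-M_i)\,dW_i-\frac12\int_0^Tc_i^2(\sigma_i-M_i)^2dt\Big]$$

has mean one. Let $\nu$ be the law of $\mathbf s$ and $\nu_W$ its conditional law given $W$. By Jensen's inequality,

$$\mathbb E\ln\frac{F_{\mathbf s}\,\nu(\mathbf s)}{\nu_W(\mathbf s)}\le\ln\mathbb E\sum_\sigma F_\sigma\nu(\sigma)=0.$$

Hence $H(\mathbf s)\ge\sum_i\mathbb ES(M_i(T))+\mathbb E\ln F_{\mathbf s}$. The conditional mean of $s_i$ at time $t$ is $M_i(t)$, so Itô's isometry gives

$$\mathbb E\ln F_{\mathbf s}=\sum_i\int_0^T\mathbb E\big[c_ig_iv_{ii}-\tfrac12c_i^2(1-M_i^2)\big]dt.$$

Take $c_i=g_iv_{ii}/\max(1-M_i^2,\eta)$ and let $\eta\downarrow0$. ∎

We choose the vectors with the help of a *step approximation* $(\hat g,\hat\kappa)$ of the strategy. Take a finite partition $0=t_0<t_1<\cdots$ of $[0,T]$ and put $\xi^r=B(t_r)-B(t_{r-1})$. On $(t_k,t_{k+1}]$, the function $\hat\kappa$ is constant and $\hat g$ is a function of $\xi^1,\dots,\xi^k$. This function is smooth, has bounded derivatives, is bounded above and away from zero, and satisfies $\mathbb E\hat g^2=1$.

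Elementary processes are dense, so such pairs approximate $(g,\kappa)$ arbitrarily well in $L^2(dt\times\mathbb P)$. We can preserve a lower bound $\kappa\ge\kappa_0$. We can also keep $\hat g$ below a constant depending only on $\|g\|_\infty$: truncate before normalizing, and use the constant $1$ on intervals where the second moment is below $1/4$.

On each interval, the vectors $v_i$ will be functions of $\hat g_1,\dots,\hat g_N$, which are known at its left end. The process is therefore defined interval by interval. The martingales $M_i$ are still driven by the exact $g_i$. Write $Q^r$ for the Gram matrix on $(t_{r-1},t_r]$.

**Lemma 2.** *Let $\Theta$ be a smooth bounded function of $(\xi_i^r)_{i\le N,\,r\le k}$ with bounded derivatives. Let $\tilde\xi$ be the increments of $N$ independent Brownian motions. Then*

$$|\mathbb E\Theta(\xi)-\mathbb E\Theta(\tilde\xi)|\le\sum_{r\le k}\mathbb E\,\sup\sum_{i\ne j}\Big|Q^r_{ij}\,\frac{\partial^2\Theta}{\partial\xi_i^r\partial\xi_j^r}\Big|,$$

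*where the supremum is over the arguments of $\Theta$.*

*Proof.* Replace $\xi^r$ by $\tilde\xi^r$ for $r=k,k-1,\dots,1$. Given the past, these two vectors are centered Gaussians with covariances $(t_r-t_{r-1})Q^r$ and $(t_r-t_{r-1})I$. The later increments have already been made independent of them. Apply the Gaussian interpolation formula. The diagonal terms cancel because $Q^r_{ii}=1$. ∎

In particular, for any polynomial $p$ and all $i,j$, on $(t_k,t_{k+1}]$ we have

$$|\operatorname{Cov}(p(\hat g_i),p(\hat g_j))|\le C\sum_{r\le k}\mathbb E|Q^r_{ij}|.\tag{7}$$

Here $C$ depends only on $p$ and the step approximations.

## 3. Matrices with a Given Spectrum

In this section we prove Theorem 1. All sites use the same strategy.

Call a sequence of random matrices $w$ with uniformly bounded operator norms *negligible* if $\mathbb E\sum_{i,j}w_{ij}^4=o(N)$. Sums, and multiplication by bounded diagonal matrices, preserve this property. The normalized trace of a negligible sequence tends to zero in probability.

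Fix an interval $(t_k,t_{k+1}]$ and put $G=\operatorname{diag}(\hat g_i)$. A *centered word* is a product

$$w=A_1Y_1A_2\cdots Y_{d-1}A_d,\qquad d\ge1,$$

where $A_l=f_l(\mathbf J)-\mu(f_l)I$ with $f_l\in C_c(\mathbb R)$, and $Y_l=p_l(G)-\mathbb Ep_l(\hat g)I$ with $p_l$ a polynomial. The next lemma shows that $G$ behaves as if it were free from $\mathbf J$, although it was produced using $\mathbf J$.

**Lemma 3.** *If $Q^r-I$ is negligible for all $r\le k$, then every centered word is negligible.*

*Proof.* First suppose that the sites are independent. We use induction on $d$; the case $d=1$ is (1). Write $w=P_lY_lP_l'$, where $P_l$ and $P'_l$ are shorter centered words. The gradient in the increments of site $x$ satisfies

$$|\nabla_xw_{ij}|^2\le C\sum_l(P_l)_{ix}^2(P'_l)_{xj}^2.\tag{8}$$

The matrix with entries $(P_l)_{ix}^2$ has bounded row and column sums, hence bounded norm. The Gaussian Poincaré inequality in $L^4$ now gives

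$$\sum_{i,j}\mathbb E(w_{ij}-\mathbb Ew_{ij})^4\le C\sum_{i,j}\mathbb E|\nabla w_{ij}|^4\le C\sum_l\mathbb E\sum_{x,j}(P'_l)_{xj}^4=o(N).$$

For the mean, write $w=A_1Y_1w'$. Then $\mathbb Ew=A_1K$, where $K_{xj}=\mathbb E[(Y_1)_{xx}w'_{xj}]$. Since $(Y_1)_{xx}$ is centered, the Poincaré inequality at site $x$ gives $K_{xj}^2\le C\,\mathbb E|\nabla_xw'_{xj}|^2$. Apply (8) to $w'$ and sum over $j$. This yields

$$\sum_{x,j}K_{xj}^2\le C\sum_P\sum_x\mathbb EP_{xx}^2=o(N),$$

where $P$ runs over the proper prefixes of $w'$ that are centered words. So $\mathbb Ew$, which has bounded entries, is negligible too.

Now consider the actual process. For independent diagonal matrices $D,D'$ of uniform random signs,

$$\Theta:=\sum_{i,j}w_{ij}^4=\mathbb E_{D,D'}\operatorname{tr}\big[(DwD'w^{\top})^2\big].$$

A mixed derivative of this trace at sites $i\ne j$ must act on two different diagonal factors. It is therefore a sum of boundedly many terms, each a bounded scalar times $K_{ij}K'_{ji}$, where $K,K'$ have bounded norm. For such matrices $\sum_{i,j}|K_{ij}K'_{ji}|^{4/3}\le CN$. Lemma 2 and Hölder's inequality give

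$$|\mathbb E\Theta(\xi)-\mathbb E\Theta(\tilde\xi)|\le CN^{3/4}\sum_{r\le k}\Big(\mathbb E\sum_{i\ne j}(Q^r_{ij})^4\Big)^{1/4}=o(N).\qquad∎$$

Under the same assumption $\sum_{i,j}|Q_{ij}^r|=O(N^{3/2})$, so (7) shows that $N^{-1}\operatorname{tr}p(G)\to\mathbb Ep(\hat g)$ in probability. Together with Lemma 3, this is asymptotic freeness [18]. Normalized traces of polynomials in $G$ and the matrices $f(\mathbf J)$ converge in probability to their values for a free pair $(\lambda,\hat g)$, where $\lambda$ has law $\mu$. One factor $\mathbf J$ itself is also allowed, because the eigenvalues of modulus above $t$ contribute $O(1/t)$ to $N^{-1}\operatorname{tr}|\mathbf J|$.

**Choice of the vectors.** Every function admissible in the definition of $e_\mu(z)$ has the form $\sqrt{1-z'^2}+z'\psi$, with $0\le z'\le z$, $\mu(\psi)=0$ and $\mu(\psi^2)=1$. The objective is continuous in $z'$, uniformly in $\psi$. Hence $e_\mu$ is continuous. Moreover, for any $\delta>0$ a finite set $\Psi\subset C_c(\mathbb R)$ of such functions $\psi$ attains $e_\mu(z)$ within $\delta$ for all $z$.

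Fix $\delta$ and $\Psi$. Replacing $\kappa$ by $\max(\kappa,\kappa_0)$ does not decrease $\mathcal S$, and changes $\mathcal E_\mu$ by an arbitrarily small amount. So we assume $\kappa\ge\kappa_0>0$. We next fix a large integer $\ell$, and only then a step approximation.

On the current interval put $\gamma=\mathbb E\hat g$. Choose $z\in[0,\gamma\sqrt{1-\hat\kappa}]$ and $\psi\in\Psi$ so that $\phi=\sqrt{1-z^2}+z\psi$ satisfies

$$\tfrac12\mu(\lambda\phi^2)\ge e_\mu\big(\gamma\sqrt{1-\hat\kappa}\big)-\delta.\tag{9}$$

Put $\kappa'=1-z^2/\gamma^2\ge\hat\kappa$ and

$$X=\frac{z\,\psi(\mathbf J)}{\sqrt{1-z^2}},\qquad Y=\frac G\gamma-I,\qquad U=\sqrt{\kappa'}\sum_{l=0}^{\ell}(XY)^l(I+X).$$

This choice is suggested by Haagerup's formula for the resolvent of a free sum [19]. The limiting variances of $X$ and $Y$ are $a=z^2/(1-z^2)$ and $c=\gamma^{-2}-1$. They satisfy

$$1-ac=\kappa'(1+a)\ge\kappa_0,\qquad \gamma^2(1+c)=1.\tag{10}$$

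Since $\gamma\ge1/\|\hat g\|_\infty$, the norm of $U$ is bounded in terms of $\kappa_0$, $\Psi$, $\ell$ and $\|g\|_\infty$. This bound does not depend on the accuracy of the step approximation.

Let $u_i$ be row $i$ of $U$. The first $N$ coordinates of $v_i$ are $u_i/\max(1,|u_i|)$. We use coordinate $N+i$ to complete $v_i$ to a unit vector. Then $\|Q\|\le\|U\|^2+1$.

Assume inductively that $Q^r-I$ is negligible for $r\le k$. With $\rho=1-(ac)^{\ell+1}$, we claim that

$$U-\sqrt{\kappa'}I\quad\text{and}\quad UU^\top-\rho I\quad\text{are negligible.}\tag{11}$$

The first assertion follows directly from Lemma 3. For the second, let $\omega,\omega'$ be alternating words in $X,Y$, each empty or starting with $X$.

If exactly one is empty, or their last letters differ, then $\omega\omega'^\top$ is negligible. If their last letters agree, write $X^2=aI+(X^2-aI)$ or $Y^2=cI+(Y^2-cI)$ in the middle of the product. The centered part is negligible, and the scalar part shortens both words. Repeating this, only $\omega=\omega'$ contributes, with weight $a^{\#X}c^{\#Y}$. By (10), the total is $\kappa'(1+a)\sum_{l\le\ell}(ac)^l=\rho$. This proves (11).

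For $i\ne j$ we have $|Q^{k+1}_{ij}|\le|(UU^\top)_{ij}|$. So $Q^{k+1}-I$ is negligible, and the induction continues.

**Entropy.** By (11), $N^{-1}\sum_i\mathbb E|v_{ii}^2-\kappa'|\to0$. The weights $g_i^2/(1-M_i^2)$ have a fixed integrable law, and $v_{ii}^2\le1$. Thus (4) and (6) give, for a sufficiently accurate step approximation,

$$\liminf N^{-1}H(\mathbf s)\ge\mathcal S-\delta.\tag{12}$$

**Energy.** Listing the words on both sides shows that $GU=V_0+V_1$, where

$$V_0=\gamma\sqrt{\kappa'}\,(I+X)\sum_{l=0}^\ell(YX)^l(I+Y),\qquad V_1=\gamma\sqrt{\kappa'}\,\big[(YX)^{\ell+1}-(XY)^{\ell+1}\big].$$

We compute in the free limit, with the trace inner product. Let $\omega,\omega'$ be alternating words that are empty or start with $Y$. For functions $f,f'$ of $\lambda$, freeness gives

$$\langle f\omega,f'\omega'\rangle=\mu(ff')\,a^{\#X}c^{\#Y}\,\mathbf 1_{\omega=\omega'}.$$

By (10), it follows that $\langle V_0,fV_0\rangle=\rho\,\mu(f\phi^2)$. Also $\|V_1\|_2\le2(1-\kappa_0)^{(\ell+1)/2}$. For large $\ell$, the limit of $N^{-1}\operatorname{tr}(\mathbf JGUU^\top G)$ is therefore within $\delta$ of $\mu(\lambda\phi^2)$.

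Since $J_{ii}=0$, the sum in (5) equals $\operatorname{tr}(\mathbf JG'UU^\top G')$, where $G'=\operatorname{diag}(g_i/\max(1,|u_i|))$. By Cauchy–Schwarz and $\operatorname{tr}\mathbf J^2=O(N)$, replacing $G'$ by $G$ changes the normalized trace by at most

$$C\big(N^{-1}\operatorname{tr}(G'-G)^2\big)^{1/2}.$$

Here $C$ does not depend on the accuracy of the step approximation. By (11), the normalizing factors tend to $1$ on average over sites. Using (9) and a sufficiently accurate approximation, we obtain

$$\limsup\mathbb E\,(\mathcal E_\mu-A/N)_+\le3\delta.\tag{13}$$

**Counting.** The stochastic integral in (5) has variance at most $CN\|\mathbf J\|^2=o(N^2)$. Given $W$, the variance of $E(\mathbf s)$ is at most $|\mathbf{JM}_T|^2+\operatorname{tr}\mathbf J^2=o(N^2)$. Moreover $E_n=m^2E(\mathbf 1)+O(\|\mathbf J\|)$. By (13), with probability at least $1-3\sqrt\delta-o(1)$,

$$E(\mathbf s)\le E_n-N(\mathcal E_\mu-2\sqrt\delta).$$

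It remains to move $\mathbf s$ into $\Omega_n$. Since $g$ and $\|Q\|$ are bounded, the covariance matrix of $\mathbf s$ has bounded norm. So the number $k$ of flips needed, and the length of $\mathbf J(\mathbf s-m\mathbf 1)$, are both $O(\sqrt N)$ in probability.

All but $N/C_m^2$ sites satisfy $|(\mathbf{J1})_i|\le C_m\|\mathbf J\|$. If $C_m^2>4/(1-|m|)$, then with probability tending to one all the flips can be made at such sites. They change the energy by at most

$$2kC_m\|\mathbf J\|+2\sqrt k\,|\mathbf J(\mathbf s-m\mathbf 1)|+2k\|\mathbf J\|,$$

which is $o(N)$ in probability.

Let $e<\mathcal E_\mu-2\sqrt\delta$. Let $\mathcal A$ be the set of configurations within distance $N^{2/3}$ of one counted by $\mathcal D_n(e)$. Then $|\mathcal A|\le e^{o(N)}\mathcal D_n(e)$ and $\mathbb P(\mathbf s\notin\mathcal A)\le3\sqrt\delta+o(1)$. Finally,

$$H(\mathbf s)\le\ln2+\ln|\mathcal A|+\mathbb P(\mathbf s\notin\mathcal A)\,N\ln2.$$

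Combining this with (12) and letting $\delta\to0$ proves Theorem 1. ∎

## 4. The Choice of Strategy

**Localization.** Any strategy can be continued, in an auxiliary time $\tau$, by

$$M=\tanh x,\qquad dx=\tanh x\,d\tau+dB_\tau.$$

Then $dM=(1-M^2)\,dB_\tau$. Put $y=\mathbb E(1-M^2)$ and $y_2=\mathbb E(1-M^2)^2$. We have $y^2\le y_2\le y$ and $dy/d\tau=-y_2$, so $y$ decreases to zero.

The deterministic time change $dt=-dy$ gives $g=(1-M^2)/\sqrt{y_2}$. This satisfies $\mathbb Eg^2=1$ and is bounded until any positive value of $y$ is reached. A prescribed value of $z$ is obtained by taking

$$1-\kappa=z^2y_2/y^2,\tag{14}$$

provided that the right side is at most $1$. By (2), the entropy then decreases at rate $z^2/(2y)$.

*Proof of Theorem 3.* Use localization from the start. Put $\chi=\beta y$ and $\omega=R(\chi)+1/\chi$, and let $\phi$ be the function $(\omega-\lambda)^{-1}$ normalized in $L^2(\mu)$. Then

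$$\mu(\phi)^2=-\frac{\mathcal G(\omega)^2}{\mathcal G'(\omega)}=1-\chi^2R'(\chi),\qquad \mu(\lambda\phi^2)=R(\chi)+\chi R'(\chi).$$

Take $z^2=\chi^2R'(\chi)$. The right side of (14) is $\beta^2R'y_2\le\beta\chi R'\le1$. The quantity $\mathcal S+\beta\mathcal E_\mu$ starts at $S(m)$ and grows at rate at least

$$\frac\beta2(R+\chi R')-\frac{z^2}{2y}=\frac\beta2R(\beta y).$$

Integrating in $y$ and applying Theorem 1 gives the inequality.

For equality, take a Haar-rotated matrix on $\mathbf s_0^\perp$ whose eigenvalues are the quantiles of $\mu$. Extend it by zero and delete its diagonal. By concentration on the sphere, the diagonal tends to zero uniformly and the sequence is almost surely delocalized. Also $E_n=o(N)$.

For $\mathbf s\in\Omega_n$, the projection onto $\mathbf s_0^\perp$ has squared length $N(1-m^2)+O(1)$. Since $\chi_0<\mathcal G(\lambda_++0)$, the rank-one spherical integral formula [20] gives

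$$N^{-1}\ln\mathbb Ee^{-\beta E(\mathbf s)}\to\frac12\int_0^{\chi_0}R(\chi)\,d\chi.$$

Markov's inequality and the Borel–Cantelli lemma give the matching upper bound. ∎

**Lemma 4.** *Under the moment assumption of Theorem 2, $e_\mu(z)\ge z$ on $[0,1]$.*

*Proof.* By continuity we may take $0<z<1$. In the variable $p=\phi^2$, the objective defining $e_\mu$ is linear and the constraint function $\mu(\sqrt p)^2$ is concave. The constraint is strict at $p=1$. By Lagrange duality there is $t\ge0$ with

$$2e_\mu(z)=\Lambda_\mu(t)-t(1-z^2),$$

where $\Lambda_\mu(t)$ is the top of the spectrum of the operator $\phi\mapsto\lambda\phi+t\mu(\phi)$ on $L^2(\mu)$.

The vector $1$ is cyclic for this operator. Its spectral moments are polynomials with nonnegative coefficients in $t$ and the moments of $\mu$. They are nonnegative, so their exponential growth rate is $\Lambda_\mu(t)$. Hence $\Lambda_\mu(t)\ge\Lambda_{\rm sc}(t)$, the value for the semicircle law.

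Let $h_k$ be the orthonormal polynomials of that law, so that $\lambda h_k=h_{k+1}+h_{k-1}$. The test function $\sqrt{1-z^2}\sum_kz^kh_k$ gives $\Lambda_{\rm sc}(t)\ge2z+t(1-z^2)$. ∎

From now on write $\mathcal E=\int_0^Tz_t\,dt$. We need the following facts about the SK model. For $b\le1$, $\mathcal P(b)=\ln2+b^2/4$. For $b>1$,

$$\mathcal P(b)=\Phi(0,0)-\frac{b^2}2\int_0^1t\alpha(t)\,dt,$$

where $\alpha(t)=\zeta([0,t])$, $\zeta$ is the Parisi measure, and

$$\Phi_t+\frac{b^2}2\big(\Phi_{xx}+\alpha\Phi_x^2\big)=0,\qquad\Phi(1,x)=\ln(2\cosh x).$$

The function $\Phi$ is even in $x$. Its $x$-derivatives are bounded and continuous, with $|\Phi_x|<1$ and $0<\Phi_{xx}\le1$. Let

$$dx_t=b^2\alpha\Phi_x\,dt+b\,dB,\qquad x_0=0.$$

Then $M_t=\Phi_x(t,x_t)$ satisfies $dM=b\Phi_{xx}\,dB$, and $\mathbb EM_t^2=t$ on $\operatorname{supp}\zeta$. These facts are collected in [17, Proposition 2.1, Lemmas 2.5 and 2.6]. Lopatto's theorem [17, Theorem 1.1] states that

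$$\operatorname{supp}\zeta=[0,t_b]\quad\text{for some }0<t_b<1,$$

and that $t_b$ is the only atom of $\zeta$. For $b\le1$ we put $t_b=0$.

**Lemma 5.** *For every $b\ge0$ and $t_b<T<1$ there is a strategy started at $0$ with*

$$\mathcal S+b\mathcal E=\mathcal P(b)-b^2(1-T)^2/4.$$

*Proof.* For $b\le1$, use localization with $z=by$. Then $\mathcal S+b\mathcal E$ grows at rate $b^2y/2$, where $y=1-t$, and the claim follows.

Let $b>1$. On $[0,t_b]$ take $g=b\Phi_{xx}(t,x_t)$ and $\kappa=0$. Differentiating $\mathbb EM_t^2=t$ gives $\mathbb Eg^2=1$. Put $I=b^2\int_0^{t_b}t\alpha\,dt$. Itô's formula gives

$$\mathbb E\Phi(t_b,x_{t_b})=\Phi(0,0)+I/2,\qquad \mathbb E[x_{t_b}M_{t_b}]=I+b\int_0^{t_b}\mathbb Eg\,dt.$$

Now $\Phi(t_b,x)=\ln(2\cosh x)+b^2(1-t_b)/2$, and $S(\tanh x)=\ln(2\cosh x)-x\tanh x$. So at time $t_b$,

$$\mathcal S+b\mathcal E=\Phi(0,0)-\frac I2-\frac{b^2}2(1-t_b)=\mathcal P(b)-\frac{b^2}4(1-t_b)^2.$$

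Continuing by localization with $z=by$ gives the stated value. It remains to check that (14) is admissible, that is, $b^2y_2\le1$. At $\tau=0$ we have $b^2y_2=\mathbb Eg_{t_b}^2=1$, so it suffices to show $y_2(\tau)\le y_2(0)$.

By Girsanov's theorem and the equation for $\Phi$, the law of $(x_t)_{t\le t_b}$ has the following density with respect to the law of $bB$:

$$\exp\int_0^{t_b}\alpha\,d\Phi(t,x_t)=\exp\Big[\Phi(t_b,x_{t_b})-\int\Phi(t,x_t)\,\zeta(dt)\Big].$$

Write the density of $x_{t_b}$ as $\varrho(x)\cosh x$. Since $\Phi$ is even and convex in $x$, the function $\varrho$ is even and log-concave. To see this, approximate the last integral by finite sums, use that marginals of log-concave functions are log-concave [21], and pass to the limit.

Let $\varphi_\tau$ be the centered Gaussian density of variance $\tau$. The transition density of localization is $e^{-\tau/2}\varphi_\tau(x'-x)\cosh x'/\cosh x$. Therefore

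$$y_2(\tau)=e^{-\tau/2}\,(\operatorname{sech}^3*\varrho*\varphi_\tau)(0).$$

The function $\operatorname{sech}^3*\varrho$ is even and log-concave, so it is largest at zero. Hence $y_2(\tau)\le y_2(0)$. ∎

*Proof of Theorem 2.* The bound on $Z_n$ follows from Theorem 1 and Lemmas 4 and 5.

Applying Theorem 1 to SK matrices shows that every strategy started at $0$ satisfies $\mathcal S+b'\mathcal E\le\mathcal P(b')$ for all $b'\ge0$. The function $\mathcal P$ is convex and differentiable [22]. So for $b>0$, as $T\to1$, the strategies of Lemma 5 satisfy

$$\mathcal E\to\mathcal P'(b),\qquad \mathcal S\to\mathcal P(b)-b\mathcal P'(b)=\Sigma(\mathcal P'(b)).$$

The derivative $\mathcal P'$ takes every value in $(0,P_*)$, and $\Sigma$ is continuous on $[0,P_*)$. Theorem 1, with $\mathcal P'(b)\downarrow e$, gives the bound on $\mathcal D_n(e)$.

For SK matrices, the reverse bounds follow from $Z_n\le Z$ and $\mathcal D_n(e)\le e^{-\beta Ne+o(N)}Z$. ∎

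## 5. The Ising Model without Short Frustrated Cycles

We now prove Theorem 4. The vectors of Section 3 are replaced by signed square roots of random walk distributions.

Fix a small $\delta>0$ and put $\mathcal N=\sum_i(1+\beta r_i)$. The function $\mathcal P(b)/(1+b)$ extends continuously to $[0,\infty]$, and the functions $(\mathcal S+b\mathcal E)/(1+b)$ are equicontinuous there. Lemma 5 therefore gives a finite family of strategies started at $0$, with a common $T$ and with $\kappa\ge\kappa_0>0$, from which every site can be given one satisfying

$$\mathcal S_i+b_i\mathcal E_i\ge\mathcal P(b_i)-\delta(1+b_i).$$

The family depends only on $\delta$. Rows that are not $q$-spread receive a strategy with $\kappa=\hat\kappa=1$.

Choose step approximations on a common partition, with $K^{-1}\le\hat g\le K$ and $\int\mathbb E(g-\hat g)^2dt\le\delta^2$. We also require that replacing $\kappa$ by $\hat\kappa$ changes $\mathcal S$ and $\mathcal E$ by at most $\delta$.

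**Choice of the vectors.** On each interval, for a $q$-spread row put

$$w_{ij}=J_{ij}^2/r_i^2,\qquad \Gamma_i=\sum_jw_{ij}\hat g_j^2,\qquad a_{ij}=(1-\hat\kappa_i)\,w_{ij}\hat g_j^2/\Gamma_i\le K^4/q.$$

For the other rows put $a_{ij}=0$. Consider the walk that moves from $i$ to $j$ with probability $a_{ij}$ and stops with probability $\hat\kappa_i$. Let $p_i$ be the law of its final position when it starts at $i$ and may make at most $\ell$ steps. Let $p_i'$ be the part of $p_i$ coming from walks with fewer than $\ell$ steps. Its mass is at least $1-(1-\kappa_0)^\ell$.

Pointwise, $p_i\ge p'_i$ and $p_i\ge a_{ij}p_j'$. Expanding the inequality

$$\Big(\sqrt{p_i}-\sqrt{a_{ij}p'_j}\Big)\Big(\sqrt{p_j}-\sqrt{a_{ji}p'_i}\Big)\ge0$$

therefore gives

$$\big(1+\sqrt{a_{ij}a_{ji}}\big)\sqrt{p_ip_j}\ge\sqrt{a_{ij}}\,p'_j+\sqrt{a_{ji}}\,p'_i.\tag{15}$$

Take $L\ge2\ell+4$. Then all walks of length at most $\ell+2$ from $i$ to $x$ have the same product of signs, which we call $\epsilon(i,x)$. Define $v_{ix}=\epsilon(i,x)\sqrt{p_i(x)}$. Then $v_{ii}^2\ge\hat\kappa_i$, and Lemma 1 gives

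$$H(\mathbf s)\ge\sum_i(\mathcal S_i-\delta).\tag{16}$$

**Energy.** Every term $J_{ij}v_{ix}v_{jx}$ is nonnegative. Summing (15) over $x$, for large $\ell$ and $q$ we get

$$J_{ij}Q_{ij}\ge(1-\delta)|J_{ij}|\big(\sqrt{a_{ij}}+\sqrt{a_{ji}}\big).$$

Let $\sum'$ denote summation over the $q$-spread rows. It follows that

$$\frac12\sum_{i,j}J_{ij}g_ig_jQ_{ij}\ge(1-\delta){\sum_i}'r_i\sqrt{1-\hat\kappa_i}\;g_i\,\frac{\sum_jw_{ij}g_j\hat g_j}{\sqrt{\Gamma_i}}.$$

By Cauchy–Schwarz, the last fraction is at least $1-|\Gamma_i-1|-(\sum_jw_{ij}(g_j-\hat g_j)^2)^{1/2}$. Since $\mathbb E\Gamma_i=\mathbb Eg_i^2=1$, equation (5) yields

$$-\mathbb EE(\mathbf s)\ge{\sum_i}'r_i\Big[\mathcal E_i-3\delta-\int_0^T(\operatorname{Var}\Gamma_i)^{1/2}dt\Big].\tag{17}$$

To control the variance, put $\theta_i=|\sum_jw_{ij}\sqrt{p_j}|\le1$, where $|\cdot|$ is the Euclidean norm. By (7), $\operatorname{Var}\Gamma_i$ is at most $C_\delta$ times the sum of $\mathbb E\theta_i^2$ over the earlier intervals. Moreover $w_{ij}\le q^{-1/2}|J_{ij}|/r_i$, and there is no cancellation in any coordinate of $\sum_jJ_{ij}v_j$. Hence

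$${\sum_i}'r_i\theta_i\le q^{-1/2}\,\Xi,\qquad \Xi=\sum_i\Big|\sum_jJ_{ij}v_j\Big|.$$

Suppose first that $\beta\Xi\le2\pi\mathcal N$ on all intervals and for all outcomes. Then Cauchy–Schwarz gives $\sum'\beta r_i(\operatorname{Var}\Gamma_i)^{1/2}\le C_\delta q^{-1/4}\mathcal N$. For large $q$, inequalities (16) and (17) imply

$$H(\mathbf s)-\beta\,\mathbb EE(\mathbf s)\ge\sum_i\mathcal P(b_i)-5\delta\mathcal N.\tag{18}$$

Otherwise, fix a realization of the vectors with $\beta\Xi>2\pi\mathcal N$. We define a different random configuration by hyperplane rounding [23]. Let $u_i$ be the unit vector in the direction of $\sum_jJ_{ij}v_j$, with $u_i=v_i$ for a zero row. Put $n_i=(u_i+v_i)/|u_i+v_i|$. The nonzero coordinates of $u_i$ also have the signs $\epsilon(i,x)$, so

$$J_{ij}\,n_i\cdot n_j\ge\tfrac14J_{ij}(u_i\cdot v_j+v_i\cdot u_j)\ge0.$$

Let $s_i$ be the sign of the inner product of $n_i$ with a common standard Gaussian vector. Then $\mathbb Es_is_j=\frac2\pi\arcsin(n_i\cdot n_j)$, and therefore

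$$-\beta\,\mathbb EE(\mathbf s)\ge\beta\Xi/(2\pi)\ge\mathcal N.$$

Since $\mathcal P(b)\le1+b$, inequality (18) holds in this case too. The Gibbs variational principle now gives (3).

**Restriction to $\Omega_{\lfloor N/2\rfloor}$.** In both constructions, $\mathbb Es_is_j=0$ when the graph distance between $i$ and $j$ exceeds $2\ell+2$. So the expected number of flips needed to reach $\Omega_{\lfloor N/2\rfloor}$ is at most $\eta N$, where

$$\eta=(\Delta^{2\ell+3}/N)^{1/2}+1/N.$$

Make these flips uniformly at random among the spins of the sign in excess. There are at least $N/2$ such spins, so each site is flipped with probability at most $2\eta$. For small $\eta$, the entropy decreases by at most $NS(1-4\eta)$. The mean energy changes by at most $4\eta\sqrt\Delta\sum_ir_i$.

If $N\ge\Delta^L$ and $L$ is large enough in terms of $\ell$ and $\delta$, the total loss in (18) is below $\delta\mathcal N$. The Gibbs principle on $\Omega_{\lfloor N/2\rfloor}$, with $\delta\le\varepsilon/6$, completes the proof. ∎
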